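# SCOUT: Polynomial-Time Exploration by Deleting Training Data in Tabular Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based data selection speeds up online reinforcement learning (RL) by discarding a small share of each rollout buffer. We ask how much deletion can achieve, and show that it can solve the tabular exploration problem. Our filter, **SCOUT**, deletes at most a fraction $\rho$ of each buffer, for any $\rho>0$, and changes nothing else about training. With it, small-step softmax policy gradient, including PPO, attains average return within $\varepsilon$ of optimal on every finite episodic MDP from a fixed start state. The number of episodes is polynomial in the numbers of states and actions, $1/\varepsilon$, $1/\rho$ and $1/\gamma$. The margin $\gamma$ measures how strongly the advantage estimator penalizes imperfect actions. A constant baseline above the largest return gives $\gamma>0$ in every MDP, whereas at $\gamma=0$ every filter can need exponentially many episodes. We also prove that leave-one-out influence on return cannot guide such a filter. On a chain of length $L$ that SCOUT solves in polynomial time, policy gradient with step size at most $1/20$ needs $e^{\Omega(L)}$ episodes if it keeps the samples whose exact expected influence is positive at every horizon up to $e^{\Omega(L)}$ episodes.

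## 1 Introduction

An online RL agent generates its own training data, and some of these data help more than others. Recent work turns this observation into a training method: estimate the influence of each sample on the return, delete the most harmful samples, and update on the rest. Hu et al. (2025) do this with influence measured inside one round. Liu et al. (2026) extend the measurement across rounds. They define a counterfactual, RL-LOO, that includes a sample's effect on future rollouts, and they use an estimate of it in the filter RINSE. Both methods improve sample efficiency in experiments.

However, the existing theory concerns the accuracy of the scores. It does not say what filtering can do for learning. A filter appears weak, since it cannot choose actions, change rewards or add gradients, and it must pass almost all data to the learner. The learner is also weak, since softmax policy gradient can take exponential time even with exact gradients and a uniform start distribution (Li et al., 2021). This leaves two questions. Can a small amount of deletion change the complexity of learning? If it can, does non-local influence identify the samples to delete?

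We answer both questions for tabular softmax policies. Our contributions are as follows.

- **Efficient exploration by deletion (Section 3).** Under a margin condition on the advantage estimator, deleting an arbitrarily small fraction of the data gives small-step policy gradient polynomial sample complexity on every finite episodic MDP. No resets or coverage assumptions are needed. A constant baseline always meets the condition, and we show that the condition cannot be dropped.
- **An attribution target that achieves this (Section 3.2).** SCOUT uses the usual rule of deleting the most negative scores. The new ingredient is its target, which adds to the return a small coverage term and a barrier on gaps between logits. The scores are computed from the current parameter and buffer alone.
- **An exponential separation from leave-one-out selection (Section 4).** We give a chain on which any efficient filter must delete many samples whose exact expected RL-LOO is positive at all horizons up to an exponential bound. More accurate estimates of RL-LOO therefore cannot give the guarantee that SCOUT has.

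## 2 Preliminaries

### 2.1 Background

**Episodic MDPs.** There are $S$ states, $K\ge2$ actions per state, and a fixed start state $s_1$. No state can occur twice in an episode, which is arranged as usual by including the time step in the state. Transitions and rewards are unknown and may be random. Rewards are nonnegative, and the total reward collected from any state is at most $1$.

The policy is $\pi_\theta(\cdot\mid s)=\operatorname{softmax}(\theta_s)$ with $\theta_s\in\mathbb R^K$. We write $V$, $Q$ and $A=Q-V$ for its value functions, and $d_\theta(s)$ and $d_\theta(s,a)$ for its visit probabilities. The return is $J(\theta)=V(s_1)$, and $J^*$ is the optimal return. The policy gradient theorem gives
$$\partial J/\partial\theta_{s,a}=d_\theta(s,a)A(s,a).$$

**Online RL algorithms.** Training starts at $\theta_0=0$. In round $t$, the learner collects $b$ independent episodes with $\pi_{\theta_t}$. Each time step contributes a sample $x=(s,a,\hat A)$ to the buffer $D_t$. Given the earlier rounds, the advantage estimate $\hat A$ is a function of its own episode and satisfies
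$$|\hat A|\le2,\qquad \mathbb E[\hat A\mid s,a]=Q(s,a)-v_t(s)$$
for some baseline $v_t$. The main example is $\hat A=G-v_t(s)$, where $G$ is the reward-to-go and $v_t(s)\in[0,2]$.

After a set $\mathcal R_t\subseteq D_t$ is deleted, the update is
$$\theta_{t+1}=\theta_t+\frac\eta b\sum_{x\in D_t\setminus\mathcal R_t}g(x)+r_t,\qquad g(x):=\hat A\,\nabla_\theta\log\pi_{\theta_t}(a\mid s),\qquad \|r_t\|_2\le C_0\eta^2. \tag{1}$$

The case $C_0=0$ is plain policy gradient. The remainder also covers multi-epoch minibatch PPO (Schulman et al., 2017) with small SGD steps, when each kept sample receives total step weight $\eta/b$. Indeed, the per-sample PPO gradient equals $g(x)$ at $\theta_t$. Near $\theta_t$ it is bounded and Lipschitz with constants $O(1+\beta_{\rm KL})$, where $\beta_{\rm KL}$ is the KL coefficient. The total step weight is at most $S\eta$, so one may take $C_0=O(S^2(1+\beta_{\rm KL})^2)$. For the clipped objective we also take $S\eta$ small relative to the clipping range, so that clipping is inactive.

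**Influence-based data selection.** Given a target $\Phi$ to be increased, the local influence score of a sample is $\langle g(x),\nabla\Phi(\theta_t)\rangle$ (Pruthi et al., 2020; Hu et al., 2025). RINSE instead propagates a target gradient backward through later rounds. Both methods use a surrogate for the return as their target and delete the samples with the most negative scores.

## 3 Exploration by Deleting Data

### 3.1 Problem Formulation

A *filter* chooses $\mathcal R_t$ after seeing $D_t$ and the earlier rounds, possibly at random. It has *discard ratio* $\rho$ if $|\mathcal R_t|\le\rho b$ in every round. Since $|D_t|\ge b$, such a filter deletes at most a fraction $\rho$ of each buffer.

A filter can only select among the gradients that the learner produces. The relevant quantity is the expected penalty on an action,
$$\nu(s,a):=\mathbb E\big[\max(-\hat A,0)\mid s,a\big].$$
Deleting all negative-advantage samples of $(s,a)$ raises its mean advantage signal by $\nu(s,a)$.

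**Assumption 3.1 (Penalty margin).** There is $\gamma\in(0,1]$ such that, with $\xi:=\gamma\rho/(64SK)$, the following hold in every round.

1. $A(s,a)+\nu(s,a)\ge\gamma$ for every action at every state with $d_{\theta_t}(s)\ge\xi$.
2. $\nu(s,a)\ge\gamma\,(1-Q(s,a))$ for every state and action.

The first condition says that, at a frequently visited state, any action looks better than average once its penalties are removed. The second says that imperfect actions are sometimes penalized. Here are three cases with $\hat A=G-v(s)$.

- **Any MDP, with a constant baseline.** For $v\equiv1+\gamma$ we have $\nu=1+\gamma-Q$, and both conditions hold.
- **Binary terminal rewards, with an offset critic.** Suppose $v\ge\gamma$ everywhere and $v\ge V+\gamma$ where $d\ge\xi$. The conditions follow from $\nu\ge v-Q$ and $\nu\ge v(1-Q)$.
- **A noisy verifier, with an ordinary critic.** Suppose a binary terminal reward is flipped with probability $q\in(0,1/2)$. Let $v\in[q,1-q]$, with $|v-V|\le q^2/2$ where $d\ge\xi$. Then $\nu=v(1-Q)$ and $A+\nu=Q(1-v)+v-V$, so $\gamma=q^2/2$ works.

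An exact critic always satisfies both inequalities with $\gamma=0$. The next result, proved in Appendix B.1, shows that this is not enough.

> **Proposition 3.2 (Zero margin defeats every filter).** For each $k$ there is a two-action MDP with $2k$ states and $J^*=1$ with the following property. Run (1) with $C_0=0$, $\eta\le1$, $\hat A=G-V(s)$ and any filter. If $bT\le(4/3)^k/10$, then with probability at least $0.9$, $J(\theta_t)\le2^{-k}$ for all $t<T$.

### 3.2 A Coverage-Aware Attribution Target

Fix an accuracy $\varepsilon\in(0,1]$ and set
$$\lambda:=\frac{\varepsilon\xi^2}{48SK},\qquad \Lambda:=\log(1/\lambda).$$
We add two terms to the return. Both assign value to the data that a policy will be able to collect.

**Coverage.** Let $\psi(p):=6\lambda(1-e^{-p/\lambda})$. The sum $\sum_{s,a}\psi(d_\theta(s,a))$ is much smaller than $\varepsilon$. However, the slope of $\psi$ exceeds $2$ on $[0,\lambda]$. At the margin, reaching a rarely visited pair is therefore worth more than any reward.

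**Gaps between logits.** An action with extremely small probability supplies almost no samples for the filter to work with. A uniform lower bound on action probabilities is hard to enforce, because the frequent actions move the softmax normalizer and the filter cannot afford to stop them. We control a weaker quantity. For $y\in\mathbb R^K$, let
$$\Gamma(y):=\max_{\emptyset\ne I\subsetneq[K]}\Big(\frac1{|I|}\sum_{a\in I}y_a-\max_{a\notin I}y_a\Big).$$
For each size of $I$, the largest coordinates attain the maximum, so $\Gamma$ is computed by sorting. Define
$$\varphi(y):=\big(\Gamma(y)-\Lambda-1\big)_+,\qquad B(y):=\mathbb E\,\varphi(y+U),\qquad U\sim\operatorname{Unif}[0,1]^K.$$
A bound on $B$ allows many actions to be very unlikely. It guarantees that the *most likely of the unlikely actions* has inverse-polynomial probability, and this is enough for the filter to make progress.

The attribution target is
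$$\Phi(\theta):=J(\theta)+\sum_{s,a}\psi\big(d_\theta(s,a)\big)-\sum_sB(\theta_s). \tag{2}$$
It is used only to rank samples and never enters the learner's loss.

### 3.3 Data Selection with SCOUT

SCOUT (Selection with a COverage-aware inflUence Target) estimates $\nabla\Phi$ from the current buffer and deletes the samples most opposed to it.

> **Algorithm 1: One round of SCOUT**
>
> 1. Collect episodes $\tau_1,\dots,\tau_b$ with $\pi_{\theta_t}$. Let $R_i$ be the return of $\tau_i$, and let $Z_i=\sum_{(s,a)\in\tau_i}\nabla_\theta\log\pi_{\theta_t}(a\mid s)$.
> 2. Let $\hat d(s,a)$ be the fraction of episodes that visit $(s,a)$. Draw independent $U_1,\dots,U_b\sim\operatorname{Unif}[0,1]^K$.
> 3. At $\theta=\theta_t$, compute
> $$\widehat{\nabla\Phi}=\frac1b\sum_{i=1}^b\Big[\Big(R_i+\sum_{(s,a)\in\tau_i}\psi'(\hat d(s,a))\Big)Z_i-\nabla_\theta\sum_s\varphi(\theta_s+U_i)\Big].$$
> 4. Give each sample $x$ the score $\langle g(x),\widehat{\nabla\Phi}\rangle$.
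> 5. Delete the $\lfloor\rho b\rfloor$ samples with the most negative scores, or all negatively scored samples if there are fewer.
> 6. Apply update (1).

> **Theorem 3.3 (Deletion suffices for efficient exploration).** Let $\varepsilon,\rho,\delta\in(0,1]$. Consider any MDP and learner as in Section 2.1 that satisfy Assumption 3.1. Run SCOUT for $T$ rounds with
> $$0<\eta\le\frac{\lambda^{16}}{1+C_0},\qquad T=\Big\lceil\frac1{\eta\lambda^{11}}\Big\rceil,\qquad b\ge6\lambda^{-32}\log\frac{4T}\delta.$$
> With probability at least $1-\delta$, all but $3\lambda T$ of the rounds satisfy $J(\theta_t)>J^*-\varepsilon/2$, and
> $$\frac1T\sum_{t=0}^{T-1}J(\theta_t)\ge J^*-\varepsilon.$$
> For the largest allowed $\eta$ and the smallest allowed $b$, the number of episodes and the filter's running time are
> $$\operatorname{poly}\big(S,\,K,\,1/\varepsilon,\,1/\rho,\,1/\gamma,\,1+C_0,\,\log(1/\delta)\big).$$

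For example, REINFORCE with the constant baseline $2$ learns every finite episodic MDP in polynomial time after at most $1\%$ of its samples are deleted. The bound involves no distribution mismatch coefficient, reward gap or minimum visit probability.

The proof, in Appendix A, compares SCOUT with a deletion rule that is used only in the analysis. That rule treats three kinds of states differently.

- At a *rare* state, it can afford to delete every sample, so it keeps only samples that increase $\Phi$.
- At a frequent state with a *large* policy gradient, ordinary learning already makes progress. The rule only protects unlikely actions from being penalized.
- At a frequent state with a *small* policy gradient, a few deletions outweigh the learner's own drift.

This rule fits within the budget and does not decrease $\Phi$ to first order. It increases $\Phi$ at an inverse-polynomial rate whenever the policy is far from optimal. SCOUT maximizes the estimated first-order gain over all deletions within the budget, so it does at least as well up to sampling error.

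## 4 Leave-One-Out Influence vs. Exploration

The target (2) is designed by hand. One might hope that influence on the return would value exploration automatically, provided that the horizon is long and the effect on future rollouts is included exactly. We show that it does not.

**Exact non-local influence.** Fix $\theta_t$, its buffer $D_t$ and a sample $x\in D_t$. Update once with $D_t$ and once with $D_t\setminus\{x\}$. Continue both runs for $H$ unfiltered rounds with fresh rollouts, ending at $\theta^+$ and $\theta^-$ respectively. Define
$$\mathcal I_H(x):=\mathbb E J(\theta^+)-\mathbb E J(\theta^-).$$
This is the expectation of the RL-LOO of Liu et al. (2026) for the target $-J$. It involves no linearization and includes both their optimization effect and their sampling effect. Given a number of episodes $m$, call $x$ *helpful* if $\mathcal I_H(x)>0$ for every $H\ge0$ with $bH\le m$.

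**The environment.** The chain $\mathcal M_L$ has states $s_1,\dots,s_L$ and two actions. *Stop* ends the episode. *Go* moves to the next state, or ends the episode at $s_L$. The only reward is terminal. It is uniform on an interval of length $0.9$, whose center is $0.50$ for stopping at $s_1$, $0.45$ for stopping elsewhere, and $0.55$ for going at $s_L$. Thus $J^*=0.55$.

The learner uses $\hat A=G-1/2$. The positive and negative parts of $\hat A$ both have conditional mean at least $4/45$. Since $A+\nu=\mathbb E[\hat A_+\mid s,a]+1/2-V$, Assumption 3.1 holds with $\gamma=1/30$.

> **Theorem 4.1 (Efficient filters must delete helpful samples).** There are absolute constants $c,L_0>0$ such that the following holds for every multiple $L\ge L_0$ of four, with $m=e^{cL}$. Train on $\mathcal M_L$ using (1) with $C_0=0$, $\eta\le1/20$ and $bT\le m$. Consider any filter that deletes at most $b/\eta$ helpful samples over the whole run. It may know the MDP and may delete any number of other samples. With probability at least $0.9$,
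> $$J(\theta_t)\le J^*-1/20\qquad\text{for all }t<T.$$

The theorem covers unfiltered training. It also covers every filter that deletes only samples of negative exact influence, even if the filter picks a different horizon $H\le m/b$ for each sample. It concerns the quantity that leave-one-out estimators aim at, and makes no claim about the errors of a particular estimator.

For fixed $\rho$, Theorem 3.3 with $\varepsilon=1/40$ solves $\mathcal M_L$ in $\operatorname{poly}(L)$ episodes. The separation is therefore exponential for the same environment, learner, step size and batch size. Theorem 4.1 also shows that some dependence on $1/\rho$ is necessary, since it applies to every filter of discard ratio $\rho$ when $T\le1/(\rho\eta)$ and $bT\le m$.

The reason for the separation is that a sample which discourages entering the chain does improve the expected return. Removing it alone almost never leads to the final reward. If all such samples are kept, the number of episodes that enter the chain grows only logarithmically, and even an omniscient filter has too few samples to steer the later states. The proof is in Appendix B.2.

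## 5 Related Work

**Data attribution and selection in online RL.** Influence functions (Koh and Liang, 2017) and TracIn (Pruthi et al., 2020) were developed for fixed datasets. Hu et al. (2025), Shu et al. (2026) and Jia et al. (2026) use related scores to select RL data. Rege (2026), Liu et al. (2026) and Gould et al. (2026) study counterfactuals in which later data are recollected. The closest work is RINSE (Liu et al., 2026). We take from it, and from Hu et al., the rule of deleting the most negative scores, and Theorem 4.1 concerns its counterfactual. Cui et al. (2025) show empirically that masking a small share of token gradients can slow entropy collapse. Iterative machine teaching (Liu et al., 2017) proves speedups from example selection in supervised learning, with a teacher who knows the desired model. To our knowledge, Theorem 3.3 is the first polynomial guarantee for general tabular MDPs in which exploration comes only from deleting on-policy samples.

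**Policy gradient and exploration.** Standard global guarantees for softmax policy gradient assume an exploratory start distribution (Mei et al., 2020; Agarwal et al., 2021). Zhang et al. (2021) list the removal of this assumption for REINFORCE as an open direction. Methods that avoid it change the learner, using bonuses, mirror-descent updates or policy covers (Agarwal et al., 2020; Cai et al., 2020; Shani et al., 2020). Their rates are much better than ours, but they do not work under the restriction to deletion.

Several of our ingredients have established sources. The optimism argument follows the principle behind R-max (Brafman and Tennenholtz, 2002). Concave functions of the occupancy measure were used as objectives by Hazan et al. (2019) and Zhang et al. (2020). The smoothing in $B$ is standard (Duchi et al., 2012). Chung et al. (2021) observed that the baseline affects exploration, and chains are classical hard instances (Kakade and Langford, 2002). The new steps are the budgeted ascent lemma, the barrier on logit gaps, and the determination of the sign of exact influence over exponentially long horizons.

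## 6 Conclusion and Limitations

Under a penalty margin, deleting any fixed fraction of the training data is enough to make small-step tabular policy gradient explore in polynomial time. The usual selection rule achieves this once its target values coverage. Leave-one-out influence on return does not, even when it is exact and non-local.

The results have several limitations. The polynomial in Theorem 3.3 has a large degree, which we have not tried to optimize, and we report no experiments. The guarantee concerns most iterates and their average, and does not single out the last iterate. It requires tabular policies, small SGD steps and advantage estimates that are unbiased up to a baseline. Function approximation, adaptive optimizers and filters that must delete whole episodes remain open. Finally, Theorem 4.1 measures influence along an unfiltered continuation, so it does not cover scores that anticipate future filtering.

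## A Detailed Derivation of the SCOUT Guarantee

Throughout this appendix, $\beta:=3SK\lambda=\varepsilon\xi^2/16$. We use the bound $1/\lambda\ge10^5(SK)^3$ to absorb constants. Unmarked norms are Euclidean.

### A.1 Properties of the Barrier

For logits $y$ with softmax $\pi$, call an action $a$ *scarce* if $y_a\le\max_{a'}y_{a'}-\Lambda$. A scarce action has $\pi_a\le\lambda$. Every other action has $\pi_a\ge\lambda/K$.

**Lemma A.1.**

1. $\nabla B(y)=\mathbb E\nabla\varphi(y+U)$, and $\|\nabla\varphi\|\le\sqrt2$ almost everywhere. Moreover, $\nabla B$ is $4\sqrt K$-Lipschitz.
2. Up to a multiple of the all-ones vector, $-\nabla B(y)$ equals a nonnegative vector $n$ supported on the scarce actions.
3. If $B(y)\le3$ and some action is scarce, then some scarce action has $\pi_a\ge\lambda^3$.

**Proof.** The function $\varphi$ is piecewise linear and $2$-Lipschitz in the sup norm. At almost every point where it is positive,
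$$-\nabla\varphi=\mathbf e_{a_0}-\frac{\mathbf 1_I}{|I|}=\mathbf e_{a_0}+\frac{\mathbf 1_{I^c}}{|I|}-\frac{\mathbf 1}{|I|}. \tag{3}$$
Here $I$ attains the maximum in $\Gamma$, and $a_0$ indexes the largest coordinate outside $I$. At almost every other point the gradient is zero. This gives the norm bound, and we may differentiate under the expectation.

Integrating over $U_a$ shows that $\partial_aB(y)$ is the expected difference between the values of $\varphi(y+U)$ at $U_a=1$ and at $U_a=0$. Each partial derivative is therefore $4$-Lipschitz in the sup norm. This proves part 1.

If $\varphi(y+U)>0$ with maximizing set $I$, then every $a\notin I$ satisfies
$$y_a\le y_a+U_a<\big(\max_{a'}y_{a'}+1\big)-\Lambda-1,$$
so $a$ is scarce for $y$. Taking expectations in (3) proves part 2.

Finally, $|\Gamma(y+U)-\Gamma(y)|\le1$, so $B(y)\le3$ implies $\Gamma(y)\le\Lambda+5$. Take $I$ to be the set of actions that are not scarce. Their mean logit is at least $\max y-\Lambda$. The largest scarce logit is therefore at least $\max y-2\Lambda-5$, and that action has probability at least $e^{-5}\lambda^2/K\ge\lambda^3$. ∎

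### A.2 An Ascent Direction within the Budget

**Lemma A.2.** Fix a parameter $\theta$ at which Assumption 3.1 holds. There is a rule that deletes each sample independently, with a probability depending only on $(s,a,\operatorname{sign}\hat A)$, and has the following properties. Let $f$ be the expected sum of $g(x)$ over the kept samples of one episode.

1. The expected number of deletions per episode is at most $\rho/8$.
2. $\langle f,\nabla\Phi(\theta)\rangle\ge0$.
3. If $\Phi(\theta)\ge-1$ and $J(\theta)\le J^*-\varepsilon/2$, then $\langle f,\nabla\Phi(\theta)\rangle\ge\lambda^{10}$.

**Proof.** Put $c(s,a):=\psi'(d_\theta(s,a))=6e^{-d_\theta(s,a)/\lambda}$. Since $6/e\in(2,3)$,
$$\sum_{s,a}d_\theta(s,a)c(s,a)\le\beta,\qquad\text{and}\qquad d_\theta(s,a)\le\lambda\ \Longrightarrow\ c(s,a)>2. \tag{4}$$
Let $\tilde V,\tilde Q,\tilde A$ be the value functions of $\pi_\theta$ when $c$ is added to the reward. By the chain rule and the policy gradient theorem, the first two terms of (2) have gradient $d_\theta(s,a)\tilde A(s,a)$.

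*Notation at one state.* Fix $s$, write $d=d_\theta(s)$, and drop $s$ from the notation. With $n$ from Lemma A.1, define
$$j_a:=d\pi_aA_a,\qquad h_a:=d\pi_a\tilde A_a,\qquad u:=h+n,\qquad \bar u:=\langle\pi,u\rangle,\qquad w_a:=u_a-\bar u.$$
Then $\sum_ah_a=0$ and $\sum_a\pi_aw_a=0$. The block of $\nabla\Phi$ at $s$ equals $u$ up to a multiple of $\mathbf 1$, so a sample at $(s,a)$ has exact score $\hat Aw_a$.

The added rewards are nonnegative, and (4) gives $d(\tilde V-V)\le\beta$. Hence
$$\|h-j\|_1\le2\beta. \tag{5}$$
If $d\ge\xi$, then $\tilde V-V\le\xi$, and so
$$A_a\le\tilde A_a+\xi,\qquad \tilde V\le2. \tag{6}$$
A scarce action has $\tilde Q_a>2$ by (4). Therefore
$$\tilde V\le2\ \Longrightarrow\ h_a\ge0\text{ for every scarce action }a. \tag{7}$$

Let $M_a:=\mathbb E[\hat A\,\mathbf 1\{\text{kept}\}\mid s,a]$. The block of $f$ at $s$ has entries $f_a=d\pi_a(M_a-\langle\pi,M\rangle)$. Its contribution to $\langle f,\nabla\Phi\rangle$ is
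$$\mathcal G_s:=\sum_af_au_a=\sum_ad\pi_aM_aw_a.$$
Adding a constant to all $M_a$ leaves $\mathcal G_s$ unchanged. We define the rule in three cases.

*Case 1: $d<\xi$.* Keep a sample exactly when $\hat A<0$ and $w_a<0$. The expected number of deletions is at most $\xi$, and
$$\mathcal G_s=\sum_{a:\,w_a<0}d\pi_a\nu_a|w_a|. \tag{8}$$

*Case 2: $d\ge\xi$ and $\|j\|\ge\xi$.* Delete exactly the samples of scarce actions that have $\hat A<0$. The expected number of deletions is at most $K\lambda\le\xi$.

Set $\kappa_a=\nu_a$ for scarce actions and $\kappa_a=0$ otherwise. Then
$$f_a=d\pi_a\big(A_a+\kappa_a-\langle\pi,\kappa\rangle\big),\qquad \langle\pi,\kappa\rangle\le2K\lambda\le\beta\le\gamma.$$
By the first margin condition, $f_a\ge0$ on scarce actions, so $\sum_af_an_a\ge0$. The vectors $(f_a)_a$ and $h$ both lie within distance $2\beta\le\|j\|/5$ of $j$, by the last display and (5). Thus
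$$\mathcal G_s\ge\sum_af_ah_a\ge\Big(1-\frac25-\frac1{25}\Big)\|j\|^2\ge\frac{\xi^2}2. \tag{9}$$

*Case 3: $d\ge\xi$ and $\|j\|<\xi$.* Set $\kappa_a=(3\xi-A_a)_+$ if $w_a>0$, and $\kappa_a=0$ otherwise. When $\kappa_a>0$, the first margin condition and $3\xi\le\gamma/2$ give
$$\nu_a\ge\gamma-A_a\ge\max(\kappa_a,\gamma/2).$$
For these actions, delete each sample with $\hat A<0$ with probability $\kappa_a/\nu_a$. This raises $M_a$ by $\kappa_a$. The expected number of deletions is at most
$$\frac2\gamma\sum_ad\pi_a\kappa_a\le\frac2\gamma\big(3\xi+\|j\|_1\big)\le\frac{8K\xi}\gamma.$$

After shifting $M$ by a constant,
$$\mathcal G_s=\sum_ad\pi_a(A_a+\kappa_a-2\xi)\,w_a.$$
If $w_a>0$, the factor in parentheses is at least $\xi$. If $w_a<0$, it is at most $\tilde A_a-\xi$ by (6). Hence
$$\mathcal G_s\ge\xi\sum_ad\pi_a|w_a|+\sum_{a:\,w_a<0}h_aw_a.$$

We claim that the last sum is nonnegative. By (6), (7) and the support of $n$, we have $h_au_a\ge0$ for every $a$, and $u_a>0$ implies $h_a\ge0$. If $\bar u\le0$, then $w_a<0$ implies $h_a\le u_a<0$, so every term is positive. If $\bar u>0$, we use $\sum_ah_a=0$ to write
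$$\sum_{a:\,w_a<0}h_aw_a=\sum_{a:\,w_a<0}h_au_a+\bar u\sum_{a:\,w_a\ge0}h_a\ge0.$$
This proves the claim, and therefore
$$\mathcal G_s\ge\xi\sum_ad\pi_a|w_a|. \tag{10}$$

In every case, the expected number of deletions at $s$ is at most $8K\xi/\gamma=\rho/(8S)$, and $\mathcal G_s\ge0$. Summing over states proves parts 1 and 2.

*A state where progress is possible.* Assume the hypotheses of part 3. We claim that some state satisfies
$$\tilde V(s)\le1-\varepsilon/8\qquad\text{and}\qquad\max_a\tilde A(s,a)\ge\varepsilon/(8S). \tag{11}$$
Suppose not, and let $V^*$ be the optimal value function. At a state with $\tilde V(s)>1-\varepsilon/8$, we have $V^*(s)-\tilde V(s)\le\varepsilon/8$. At any other state, take an optimal action and let $s'$ be the next state. Since $c\ge0$,
$$V^*(s)-\tilde V(s)\le\mathbb E\big[V^*(s')-\tilde V(s')\big]+\varepsilon/(8S).$$
Episodes have at most $S$ steps, so backward induction gives $J^*-\tilde V(s_1)\le\varepsilon/4$. This contradicts $\tilde V(s_1)\le J(\theta)+\beta<J^*-\varepsilon/4$.

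*The size of the progress.* Fix a state satisfying (11). By (4) it has $d>\lambda$, since otherwise $\tilde V>2$. The first two terms of $\Phi$ sum to at most $2$, so $\Phi(\theta)\ge-1$ gives $B(\theta_s)\le3$.

If no action is scarce, let $a^+$ maximize $\tilde A_a$. Otherwise, let $a^+$ be the scarce action from Lemma A.1(3), which has $\tilde A_{a^+}>1$. In both cases $\pi_{a^+}\ge\lambda^3$ and $\tilde A_{a^+}\ge\lambda$. Hence
$$u_{a^+}\ge h_{a^+}\ge\lambda^5.$$

Since $\sum_ah_a=0$, some action has $h_a<0$. By (7) it is not scarce, so it has $u_a<0$. Let $a^-$ minimize $u_a$. Then $h_{a^-}\le u_{a^-}<0$, so
$$Q_{a^-}\le\tilde Q_{a^-}<\tilde V\le1-\varepsilon/8.$$
This has two consequences. By (4), $d\pi_{a^-}>\lambda$. By the second margin condition, $\nu_{a^-}\ge\gamma\varepsilon/8\ge\lambda$. Moreover,
$$-w_{a^-}=\sum_a\pi_a(u_a-u_{a^-})\ge\pi_{a^+}u_{a^+}\ge\lambda^8.$$
Whichever of (8), (9) and (10) applies, it gives $\mathcal G_s\ge\lambda^{10}$. The other states contribute nonnegative amounts, which proves part 3. ∎

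### A.3 Proof of Theorem 3.3

**Smoothness.** The states in an episode are distinct, so $\|Z_i\|\le\sqrt{2S}$. For the same reason, the Hessian of an episode's log-probability is block diagonal and has operator norm at most $1$. By the score-function identity, the expectation of any $[0,1]$-valued function of an episode has gradient norm at most $\sqrt{2S}$ and Hessian norm at most $3S$. This applies to $J$ and to each $d_\theta(s,a)$.

We have $|\psi'|\le6$ and $|\psi''|\le6/\lambda$. Together with Lemma A.1, this shows that $\nabla\Phi$ is Lipschitz with constant at most
$$3S+SK\big(18S+12S/\lambda\big)+4\sqrt K\le\lambda^{-2}.$$

**Concentration.** Condition on the rounds before $t$. For the analysis only, apply the rule of Lemma A.2 to $D_t$. Consider four averages of $b$ independent, identically distributed terms:

- the vector $\hat d$, with mean $d_{\theta_t}$;
- the estimator in Algorithm 1 with $d_{\theta_t}$ in place of $\hat d$, with mean $\nabla\Phi(\theta_t)$;
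- the comparison rule's kept update $\Delta^\circ:=b^{-1}\sum_{x\text{ kept}}g(x)$, with mean $f$;
- its number of deletions per episode, with mean at most $\rho/8$.

Every term in these averages has norm at most $12S^{3/2}\le1/\lambda$. In particular, $\|\nabla\Phi\|\le1/\lambda$.

The expected error of such an average is at most $1/(\lambda\sqrt b)$. By the bounded-differences inequality, the error exceeds $\big(1+\sqrt{2\log(1/p)}\big)/(\lambda\sqrt b)$ with probability at most $p$. Take $p=\delta/(4T)$. By the choice of $b$, with probability at least $1-\delta$, all four errors are at most $\lambda^{15}$ in all $T$ rounds. We work on this event.

Replacing $d_{\theta_t}$ by $\hat d$ changes the gradient estimator by at most
$$(6S/\lambda)\sqrt{2S}\,\|\hat d-d_{\theta_t}\|\le\lambda^{13}.$$
Therefore $\|\widehat{\nabla\Phi}-\nabla\Phi(\theta_t)\|\le2\lambda^{13}$.

**Comparison.** Let $\Delta:=b^{-1}\sum_{x\in D_t\setminus\mathcal R_t}g(x)$ be SCOUT's kept update. The comparison rule deletes at most $(\rho/8+\lambda^{15})b\le\rho b$ samples. SCOUT maximizes the total kept score among all deletions within this budget, so
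$$\langle\Delta,\widehat{\nabla\Phi}\rangle\ge\langle\Delta^\circ,\widehat{\nabla\Phi}\rangle.$$
Both updates have norm at most $1/\lambda$. Hence
$$\langle\Delta,\nabla\Phi(\theta_t)\rangle\ge\langle f,\nabla\Phi(\theta_t)\rangle-\lambda^{14}-4\lambda^{12}.$$

**Progress.** The remainder in (1) and the curvature of $\Phi$ together cost at most
$$\frac{C_0\eta^2}\lambda+\frac1{2\lambda^2}\Big(\frac\eta\lambda+C_0\eta^2\Big)^2\le2(1+C_0)\lambda^{-4}\eta^2\le2\lambda^{12}\eta.$$
Thus
$$\Phi(\theta_{t+1})-\Phi(\theta_t)\ge\eta\big(\langle f,\nabla\Phi(\theta_t)\rangle-7\lambda^{12}\big). \tag{12}$$

Since $B(0)=0$, we have $\Phi(\theta_0)\ge0$. Also, $7\lambda^{12}\eta T\le14\lambda\le1$. Lemma A.2(2) and (12) therefore give $\Phi(\theta_t)\ge-1$ for all $t\le T$.

Lemma A.2(3) now applies in every round with $J(\theta_t)\le J^*-\varepsilon/2$. Let $T_{\rm bad}$ be the number of such rounds. Summing (12) and using $\Phi\le2$ gives $\eta\lambda^{10}T_{\rm bad}\le3$, so $T_{\rm bad}\le3\lambda T$. The average suboptimality is at most $\varepsilon/2+3\lambda\le\varepsilon$. The complexity statement follows from the parameter choices. ∎

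## B Detailed Derivations of the Lower Bounds

Both results use the stop/go chain of Section 4, with different rewards. Write $\alpha=\eta/b$, and let $\sigma$ be the logistic function. The *logit* of a state is $z=\theta_{\rm go}-\theta_{\rm stop}$, and its go probability is $p=\sigma(z)$. A kept sample changes the logit of its state by
$$2\alpha Y,\qquad Y:=\hat A\,(\mathbf 1\{\text{go}\}-p).$$
We call $2\alpha Y$ the *increment* of the sample. Note that $\sigma(1)<3/4$.

### B.1 Proof of Proposition 3.2

Use a chain of length $2k$, with reward $1$ for the last go action and $0$ otherwise. Until an episode reaches $s_{k+1}$, the last $k$ logits are zero. During this time $V(s_h)\le2^{-k}$ for $h\le k$, and every observed return is zero, so $|\hat A|\le2^{-k}$.

Under any filter, each logit therefore moves by at most $2^{1-k}$ per round. Since $T\le2^{k-1}$, all logits stay at most $1$. Each episode then reaches $s_{k+1}$ with probability at most $(3/4)^k$. A union bound over the $bT$ episodes completes the proof. ∎

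### B.2 Proof of Theorem 4.1

Write $L=4k$, and let $z_t$ be the logit of $s_1$ at the start of round $t$. Since $|\hat A|\le1/2$, every increment has absolute value at most $\alpha$. For the sample at $s_1$ in an episode of round $t$,
$$\mathbb E|Y|\le\sigma'(z_t),\qquad \mathbb EY^2\le\sigma'(z_t)/4.$$
We use $e^x\le1+2x$ on $[0,1]$ and $\sigma'(z)\le e^z$. Under any filter,
$$\mathbb E[e^{-z_{t+1}}\mid\text{past}]\le e^{-z_t}\big(\mathbb Ee^{2\alpha|Y|}\big)^b\le e^{-z_t}\big(1+8\eta\sigma'(z_t)\big)\le e^{-z_t}+1. \tag{13}$$

Define the *null chain* by changing the center of the last reward from $0.55$ to $0.45$. The bounds above hold for it too. Under unfiltered training on the null chain, $z_t$ is a Markov chain by itself. Let
$$W_H(z):=\mathbb E[\sigma(z_H)\mid z_0=z].$$
The expected return on the null chain after $H$ rounds is $1/2-W_H(z)/20$.

**Step 1: A change to the first logit keeps its sign and decays at most polynomially.** We show that for all $z^-<z^+$,
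$$W_H(z^+)-W_H(z^-)\ge\int_{z^-}^{z^+}\sigma'(z)\,(1+He^z)^{-100}\,dz. \tag{14}$$

Let $F_1$ and $F_0$ be the distribution functions of the uniform laws on $[-0.5,0.4]$ and $[-0.45,0.45]$. On the null chain, $Y$ has distribution function
$$F_z(y)=pF_1\Big(\frac y{1-p}\Big)+(1-p)F_0\Big(\frac yp\Big),\qquad p=\sigma(z).$$
Write its density as $\phi=\phi_1+\phi_0$, according to the two terms. Both components contain $0$ in their support. The support of $\phi$ is therefore an interval inside $[-1/2,1/2]$, and $\phi\ge\sigma'(z)$ on it.

Away from the endpoints of the two components,
$$\partial_zF_z(y)=\sigma'(z)\Big[F_1\Big(\frac y{1-p}\Big)-F_0\Big(\frac yp\Big)\Big]+py\,\phi_1(y)-(1-p)y\,\phi_0(y).$$
We have $|y|\le(1-p)/2$ on the support of $\phi_1$ and $|y|\le p/2$ on that of $\phi_0$. Hence $|\partial_zF_z|\le\sigma'(z)(1+\phi/2)$.

Let $q(z,u)=F_z^{-1}(u)$ be the quantile function. It is locally Lipschitz in $z$, with $\partial_zq=-\partial_zF_z/\phi$ almost everywhere. For $u$ uniform on $(0,1)$, we obtain
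$$|\partial_zq|\le2,\qquad \mathbb E|\partial_zq(z,u)|\le2\sigma'(z).$$

Realize one round as the map $z\mapsto z+2\alpha\sum_{i=1}^bq(z,u_i)$, with independent uniform $u_i$. This map is increasing and bi-Lipschitz, so the chain rule holds almost everywhere. In round $t$ its derivative is $1+\chi_t$, where
$$|\chi_t|\le4\eta\le1/5,\qquad \mathbb E[|\chi_t|\mid z_t]\le4\eta\sigma'(z_t).$$

Put $\mathcal F:=\eta\sum_{t<H}\sigma'(z_t)$. We have $\log(1+\chi_t)\ge-2|\chi_t|$. The function $\log\sigma'$ is $1$-Lipschitz, and $\mathbb E|z_H-z|\le2\,\mathbb E\mathcal F$. Jensen's inequality therefore gives, for almost every $z$,
$$\mathbb E\Big[\frac{d\sigma(z_H)}{dz}\Big]=\mathbb E\Big[\sigma'(z_H)\prod_{t<H}(1+\chi_t)\Big]\ge\sigma'(z)\,e^{-10\,\mathbb E\mathcal F}.$$
The mean change of the logit in round $t$ is $-\eta\sigma'(z_t)/10$. By (13) and Jensen's inequality,
$$\mathbb E\mathcal F=10\,(z-\mathbb Ez_H)\le10\log(1+He^z).$$
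Substituting and integrating over $z$ proves (14).

**Step 2: Samples that discourage entering the chain are helpful.** Suppose that $z_t\in[-2\log m,8]$ and that no state beyond $s_{2k}$ has been visited up to and including round $t$. We show that every sample $x\in D_t$ at $s_1$ with increment at most $-1/m$ is helpful.

After the update, with or without $x$, the last $2k$ logits are zero. Continue training on the null chain without filtering. For every episode, draw in advance the reward for stopping at $s_1$ and the reward for leaving it.

Fix $h>2k$, and condition on these rewards and on all actions at $s_1,\dots,s_{h-1}$. These data do not depend on the actions at $s_h$, and they determine which episodes reach $s_h$. The logit of $s_h$ starts at zero, and its dynamics are symmetric under exchanging the two actions. Each arriving episode therefore goes on with conditional probability $1/2$. It follows that any given episode takes the last go action with probability at most $4^{-k}$.

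Training on the true and null chains can be coupled to agree until that action is taken. Counting one extra episode for evaluation, their expected final returns differ by at most $(bH+1)4^{-k}\le2m4^{-k}$.

Deleting $x$ raises the updated logit of $s_1$ by at least $1/m$, and both updated values are within $\eta$ of $z_t$. By (14) and $H\le m$, there is an absolute constant $c_1>0$ such that
$$\mathcal I_H(x)\ge c_1m^{-103}-4m\,4^{-k}.$$
This is positive when $c$ is small enough and $L$ is large enough.

**Step 3: Few episodes enter the chain.** Return to the filtered run on $\mathcal M_L$. Let $N_h(t)$ be $\alpha$ times the number of visits to $s_h$ before round $t$. The logit of $s_h$ is at most $N_h(t)$, and $N_h(t)$ is nonincreasing in $h$.

Let $\tau$ be the minimum of $T$ and the first $t$ at which one of the following holds:

1. $z_t>8$;
2. $z_t<-2\log m$;
3. $N_k(t)>1$;
4. a state beyond $s_{2k}$ was visited before round $t$.

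Let $X_t$ be the sum of the increments of all samples at $s_1$ before round $t$, whether or not they were deleted. For $t\le\tau$,
$$z_t\le X_t+3. \tag{15}$$
Indeed, only the deletion of negative increments can raise $z_t-X_t$. The last round before $\tau$ contributes at most $\eta$. In earlier rounds, Step 2 shows that a sample with a negative increment is either helpful or has increment larger than $-1/m$. Deleted helpful samples contribute at most $\alpha\cdot b/\eta=1$. The others contribute at most $bT/m\le1$.

For $t<\tau$, we have $V(s_2)\le0.45+0.1\cdot4^{-k}\le0.475$. Each increment at $s_1$ then has mean at most $-\alpha\sigma'(z_t)/20$ and second moment at most $\alpha^2\sigma'(z_t)$. Since $\alpha\le1/20$ and $e^x\le1+x+x^2$ for $|x|\le1$, the process $e^{X_{t\wedge\tau}}$ is a supermartingale. By (15), event 1 occurs at $\tau$ with probability at most $e^{-5}$.

By (13), $\mathbb Ee^{-z_\tau}\le1+T$. Event 2 therefore has probability at most $2/m$, and $-\mathbb Ez_\tau\le\log(1+m)$. Combining this with the drift bound and (15) gives
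$$\frac1{20}\,\mathbb E\Big[\eta\sum_{t<\tau}\sigma'(z_t)\Big]\le-\mathbb EX_\tau\le3+\log(1+m).$$
Before $\tau$ we have $\sigma(z_t)\le(1+e^8)\sigma'(z_t)$. Hence, for an absolute constant $C$,
$$\mathbb EN_2(\tau)=\mathbb E\Big[\eta\sum_{t<\tau}\sigma(z_t)\Big]\le C(1+cL). \tag{16}$$

**Step 4: These episodes cannot open the chain.** In a round that starts with $N_h\le1$, each visit to $s_h$ stops with probability at least $1/4$, whatever the filter has done. The visits in such rounds account for at least $\min\{N_h(\tau),1\}$ of $N_h(\tau)$. Thus, for $2\le h\le k$,
$$\mathbb E\big[N_h(\tau)-N_{h+1}(\tau)\big]\ge\tfrac14\,\mathbb E\min\{N_h(\tau),1\}\ge\tfrac14\Pr\big(N_k(\tau)>1\big).$$
Summing over $h$ and using (16), event 3 has probability at most $4C(1+cL)/(k-1)$.

Finally, before $\tau$, every state from $s_k$ onward has go probability at most $3/4$. Event 4 therefore has probability at most $m(3/4)^k$.

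For $c$ small enough and $L$ large enough, the four probabilities sum to less than $0.1$. If none of the events occurs, then $\tau=T$. In that case $V(s_2)\le0.475$ in every round $t<T$, and so $J(\theta_t)\le1/2=J^*-1/20$. ∎
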